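# Ledger: The Necessity of Density Ratios in Offline RL via a Universal Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline reinforcement learning is sample-efficient when the data cover one optimal policy and the function class contains a suitable value function and density ratio. Value-based methods such as Regularized Evaluation Gap (REG) aim to dispense with a model of the ratio. We show that this cannot be done from realizability alone. Consider any rule that assigns to each problem a function on its states and is invariant under renaming and splitting states. If realizability of this function makes offline RL sample-efficient, then the function encodes any prescribed bounded density ratio on an explicit extension of the underlying MDP. A class realizing it therefore yields a class of approximate ratios, at a polynomial additive cost in log-cardinality. This holds even for learners that see whole trajectories. For REG we also prove a lower bound exponential in the horizon, when one of just two candidates supplies its exact value function, an optimal policy, and an exact latent model.

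## 1. Introduction

Reinforcement learning (RL) addresses decisions with delayed consequences, but in areas such as medicine and robotics an agent is rarely free to experiment. Offline RL asks for a good policy from logged behavior, and its theory seeks the weakest conditions under which one can be found. For the data, the standard target is *single-policy coverage*: the logs cover one optimal policy. For function approximation, it is *realizability*: a given class contains the function to be learned.

Zhan et al. (2022) showed that these conditions are compatible, provided that the class contains both a value function and the density ratio between a good policy and the data. The ratio is a demanding target. It depends on the logging process and on state variables that have no bearing on reward. Whether such an assumption is essential has remained unclear (Liu et al., 2026).

REG (Shen et al., 2026) suggests a way around it. REG places its constraints on the critic and arrives at a minimization over a single state-value function, whose advantage gives the ratio. Its finite-sample bound involves only the complexity of the value class. However, the advantage contains an expectation over the next state, while the logs contain one next state per action taken. This is the double-sampling problem (Baird, 1995).

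Two questions follow. Is realizability of the REG value function enough for some algorithm? If it is not, could the realizability of *any* other function replace that of the ratio?

We answer both negatively. Our main contributions:

1. We prove that every realizability assumption sufficient for offline RL encodes density ratios (Theorem 4.4). The proof uses one reduction, the *ledger extension*, which does not depend on the function assumed realizable.

2. We show that any class meeting such an assumption is essentially as large as a class of ratios (Corollary 4.5). This is a converse to the theorem of Zhan et al. (2022).

3. We prove that REG's value function is insufficient, even together with an exact latent model. The lower bound is exponential in the horizon at constant coverage and accuracy (Theorem 5.1).

## 2. Related Works

**Realizability with Ratios.** The guarantees under partial coverage of Jiang & Huang (2020), Zhan et al. (2022), Chen & Jiang (2022), and Ozdaglar et al. (2023) all assume a realizable density ratio. For evaluating a fixed policy, van der Laan & Kallus (2026) show that the ratio alone is enough.

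**Value-Based Guarantees.** Ratios can be avoided under Bellman completeness, a closure condition on the whole class (Xie et al., 2021), or under much stronger coverage (Xie & Jiang, 2021). For deterministic dynamics, Zhu & Zhang (2023) analyze a one-sided objective like REG's using value and policy realizability.

**Lower Bounds.** Foster et al. (2022) show that value realizability fails with transition data, even when all policies are covered. Jia et al. (2024) relate the hardness of policy evaluation to state aggregation and extend it to trajectories. Liu et al. (2026) show that $Q^*$-realizability and completeness fail under single-policy coverage when action gaps are small.

Each of these lower bounds treats a specified assumption, whereas our main theorem ranges over all possible target functions. It does not subsume them, since our instances need not have all-policy coverage or a complete class. We borrow hidden partitions of a large state space from Foster et al. (2022). From Jia et al. (2024) we borrow the comparison with an aggregated MDP and the use of repeated layers to erase information from trajectories. The new ingredients are the ledger and the cancellation that hides the ratio from REG's value function.

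## 3. Preliminaries

An *instance* $I=(\mathcal S,\mathcal A,P,r,\gamma,d_0,\mu)$ is a finite discounted MDP with rewards in $[0,1]$ and a behavior policy $\mu$. The action set is fixed and contains two actions named $0$ and $1$. Let $H=1/(1-\gamma)$, and let $d_\pi$ be the normalized discounted occupancy of a policy $\pi$. Returns are normalized, $J_\pi=\mathbb E_{d_\pi}[r]\in[0,1]$, while $V^*$ and $Q^*$ take values in $[0,H]$. An instance is *$C$-covered* if some optimal policy satisfies $d_\pi\le C d_\mu$.

The learner knows $\mathcal S,\mathcal A,r,\gamma$ and $\mu$, and has unlimited computation. It receives $n$ independent behavior trajectories, each of infinite length. We also consider the weaker format of $n$ independent transitions with $(s,a)\sim d_\mu$.

**The REG Dual.** Write $A_V(s,a)=r(s,a)+\gamma\mathbb E[V(s')\mid s,a]-V(s)$ and $x_+=\max(0,x)$. With the square loss, and after rescaling $\alpha$, equation (8) of Shen et al. (2026) minimizes

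$$D_\alpha(V)=\frac1{2\alpha}\mathbb E_{d_\mu}\big[(A_V)_+^2\big]+(1-\gamma)\mathbb E_{d_0}[V]. \tag{1}$$

A minimizer gives weights $(A_V)_+/\alpha$, and the policy is $\mu$ reweighted by them. Minimizers may differ at states that this policy avoids. We write $V_\alpha$ for the minimizer that is pointwise least on the support of the data.

## 4. Necessity of Density Ratios via the Ledger Extension

We first formalize realizability assumptions and show that a learner can be kept from seeing anything they leave unlabeled. We then construct the ledger extension and state the main theorem and its consequences.

### 4.1. The Challenge of Unlabeled States

Let $\chi:\widetilde{\mathcal S}\to\mathcal S$ be onto, and give each $s$ a distribution with support $\chi^{-1}(s)$. The resulting *clone* of $I$ runs $I$ and displays a fresh sample from that distribution in place of each state $s$. Rewards and behavior depend on a displayed state through $\chi$.

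**Definition 4.1** (Representation). A *representation with $m$ labels* is a rule $\Phi$ that assigns to every instance a function $\Phi(I):\mathcal S\to\{1,\dots,m\}$, such that $\Phi(\widetilde I)=\Phi(I)\circ\chi$ for every clone $\widetilde I$.

The rule may depend on the entire instance and need not be computable. A label can hold several quantities at finite precision, such as action values, policy probabilities, or dual variables. The invariance condition excludes dependence on arbitrary state names.

**Definition 4.2** (Sufficiency). $\Phi$ is *$n$-sufficient at $(\gamma,C,\epsilon)$* if some learner has the following guarantee. Given any class $\mathcal F$ of at most two labelings and $n$ trajectories, it returns an $\epsilon$-optimal policy with probability at least $2/3$, in every $C$-covered instance with discount $\gamma$ and $\Phi(I)\in\mathcal F$.

Any guarantee that scales with $\log|\mathcal F|$ and is independent of $|\mathcal S|$ implies this one.

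**Lemma 4.3** (Masking). *Let $I_1,I_2$ have the same discount, and let each state space be mapped onto a common set $\mathcal Y$ of public states. Assume:*

1. *Rewards and behavior probabilities are the same functions of the public state in both instances. A public state with several preimages is visited at most once per trajectory.*
2. *Both instances start at the same public root, which has one preimage in each. Taking action $1$ there costs regret at least $g$ in $I_2$. Taking any other action there costs regret at least $g$ in $I_1$.*

*Let $\tau$ be the total variation distance between the public laws of one sample, whether a trajectory or a transition. If $n\tau<1/3$ and $\epsilon<g/2$, then for some $M$ there is a family of clones of $I_1$ and $I_2$ on $\mathcal Y\times\{1,\dots,M\}$ with two properties. The first coordinate is always the public state. No learner with $n$ samples is $\epsilon$-optimal with probability at least $2/3$ on every member. See A.1 for proof.*

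Functions of the public state are fixed across this family, so providing them does not help the learner.

### 4.2. The Ledger Extension

A *base problem* consists of an MDP with behavior $\mu$, a deterministic policy $\pi$, and a time $h\ge1$. Let $\nu$ and $\nu^\pi$ be the laws of $s_h$ under $\mu$ and $\pi$. For some $C\ge2$, assume that $\nu^\pi\le C\nu$ and that the same inequality holds for the state–action laws at all earlier times. The ratio of interest is

$$\omega=\nu^\pi/\nu\in[0,C],$$

set to zero where $\nu$ vanishes. Every bounded probability ratio arises this way, already with $h=1$.

Fix $\delta\in(0,1]$, integers $n,\ell\ge1$, and $\beta\in(0,1/2]$. Set

$$\kappa=\frac{\delta^2}{3C},\qquad N=\Big\lceil\frac{C^2\ln(16n)}{2\kappa^2}\Big\rceil,\qquad T=1+N(h+\ell+1),$$

$$\gamma=1-\frac1{2T},\qquad g=\frac{\kappa}{16C(h+\ell+2)}. \tag{2}$$

The extension starts at a root. Action $0$ leads to an absorbing *safe* state, and action $1$ starts $N$ consecutive episodes. The state carries a clock and a *ledger* $z=(y_1,\dots,y_{i-1})$, with one base state for each completed episode. Episode $i$ has three phases.

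1. **Run.** Run the base MDP for $h$ steps from a fresh start, producing $s=s_h$.
2. **Delay.** Pass through a line of states $(z,j,s)$ for $j=1,\dots,\ell$. At each, action $1$ keeps $s$ and action $0$ redraws it from $\nu$.
3. **Record.** In a state displaying $s$, take an action $a$ and append an entry $y_i$ to the ledger. With probability $1/C$ the entry is $s$. Otherwise it is drawn from $\nu_a$, where

$$\nu_1=\frac{C\nu-\nu^\pi}{C-1},\qquad \nu_0=\frac{(C-2)\nu+\nu^\pi}{C-1}. \tag{3}$$

At time $T$ the process enters an absorbing *final* state. We also include an absorbing *dead* state, which is unreachable for now.

The behavior follows $\mu$ in the run phase. Elsewhere it uses only actions $0$ and $1$, playing $1$ with probability $\beta$ on the delay line and $1/2$ otherwise. Outside the run phase, any further actions have the effect of $0$.

The *prescribed action* is $\pi(s)$ in the run phase and $1$ elsewhere. The root always pays $1$ and the dead state pays $0$. The safe state pays $1-g/\gamma$ for action $1$. Every other state pays $1$ for the prescribed action. All remaining rewards are zero.

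Let $\phi$ be the labeling that $\Phi$ assigns to the extension. The labels of $s$ along the delay line form the tuple

$$u_z(s)=\big(\phi(z,1,s),\dots,\phi(z,\ell,s)\big).$$

Call a ledger $z$ of length less than $N$ *revealing* if these labels determine the ratio to accuracy $\delta$:

$$\Delta(z):=\mathbb E_\nu\Big[\big(\omega-\mathbb E_\nu[\omega\mid u_z]\big)^2\Big]\le\delta^2 .$$

**Theorem 4.4** (Necessity of Density Ratios). *Suppose that $\beta^\ell\le1/(16nN)$ and that $\Phi$ is $n$-sufficient at $(\gamma,\,2C/\beta,\,g/3)$. Then, for every base problem with these $h$ and $C$,*

$$\Pr_{y\sim\nu^{\otimes N}}\big[\text{some prefix of }y\text{ is revealing}\big]\ \ge\ \frac1{5n}.$$

*If $\Phi$ is sufficient from $n$ transitions, the conclusion holds with $\ell=1$ and $\beta=1/2$, without the condition on $\beta^\ell$. See A.2 for proof.*

### 4.3. Theoretical Consequences

Theorem 4.4 converts a class that realizes $\Phi$ into a class of ratios.

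**Corollary 4.5.** *Suppose that, for an integer $p\ge1$ and every $(\gamma,C,\epsilon)$, we are given a representation with at most $(HC/\epsilon)^p$ labels that is sufficient with at most $(HC/\epsilon)^p$ trajectories. Take any family of base problems sharing $\mathcal S,h,C$ and $\nu$, and any $\delta\in(0,1]$.*

*There are parameters with $\ell=4p$ and horizon $\mathrm{poly}(h,C,1/\delta)$ for which the following holds. If $\mathcal F$ contains the representation of every extension in the family, then some class $\mathcal W$ approximates every ratio in the family within $4\delta$ in $L^2(\nu)$, and*

$$\log|\mathcal W|\le\log|\mathcal F|+\mathrm{poly}(h,C,1/\delta).$$

*The polynomials depend only on $p$. See A.3 for proof.*

For example, take $h=1$, uniform behavior, and $\pi\equiv1$. Let action $1$ lead uniformly into a set $B$ containing half of the states, and let action $0$ lead uniformly into its complement. As $B$ varies, the ratios $2\cdot\mathbb I_B$ include $2^{\Omega(|\mathcal S|)}$ functions at pairwise distance at least $1$. With $\delta=1/10$, every polynomially sufficient representation therefore needs $\log|\mathcal F|=\Omega(|\mathcal S|)$. Yet all these extensions have the same $Q^*$.

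The hypothesis of the corollary can be met by a representation that stores a ratio. This is essentially due to Zhan et al. (2022). We verify it in our framework in A.4.

**Proposition 4.6.** *For every $(\gamma,C,\epsilon)$, a rounded pair consisting of a value function and a ratio is a representation with $\mathrm{poly}(HC/\epsilon)$ labels that is sufficient from $\mathrm{poly}(HC/\epsilon)$ transitions.*

**The Role of the Ledger.** The distributions in (3) make the ledger look identical under the optimal policy and the behavior, so keeping it costs nothing in coverage. If the labels miss part of $\omega$, the learner cannot rule out that the delay line forgets that part. The same actions would then push the ledger into a region absent from the data, where the consequences are unknown.

**The Role of the Extension.** The theorem is a reduction. It locates the ratio in the labels of the extension, on an inverse-polynomial fraction of ledgers. It does not say that the labels must reveal the ratio on each instance separately. Nor does it cover closure conditions, or assumptions requiring an unbounded collection of functions per instance.

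## 5. Application to REG

REG's value function needs a separate argument. Unlike $Q^*$, it depends on how well each state is covered, so it might reveal the ratio after all.

### 5.1. An Exponential Lower Bound

An *exact latent model*, or bisimulation (Givan et al., 2003), is a partition of the states together with rewards and block-to-block transition probabilities that are correct for every state and action.

**Theorem 5.1.** *Let $H\ge200$, $L=\lfloor H/20\rfloor$, and $n<e^{L/8}/6$. There is a family of $16$-covered instances with two actions, uniform behavior, and a common state space and reward. There are also two fixed candidates such that, in every instance, one candidate supplies all of the following:*

1. *the REG value function $V_\alpha$, for every $\alpha\in(0,10^{-5}]$;*
2. *an optimal policy whose density ratio equals REG's weights;*
3. *an exact latent model with $O(H^2)$ blocks.*

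*No learner given both candidates and $n$ trajectories returns a $10^{-4}$-optimal policy with probability at least $2/3$ on every instance. See A.5 for proof.*

In the construction, a hidden bit decides whether the optimal policy visits a state. REG charges visited states a penalty, which would ordinarily expose the bit through $V_\alpha$. We offset the charge by letting the unvisited states exit occasionally to a more heavily penalized state. The two costs cancel exactly. An exit also ends the passage, so a trajectory displays the bit at most once.

### 5.2. Implications

**Guarantees from the Value Class.** Theorem 4.6 and Corollary 4.7 of Shen et al. (2026) bound regret by an adjustable specification error plus a term governed by the complexity of the value class. For a class of two functions, such a bound gives sample complexity polynomial in $H$. By Theorem 5.1, no learner has this guarantee under general stochastic dynamics. The uniform convergence step in their proof uses the sampled residual $r+\gamma V(s')-V(s)$, which equals $A_V$ for deterministic transitions but not in general.

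**Other Value Functions.** Since the behavior is uniform, the latent model determines $Q^*$, soft values, the expectile values of IQL (Kostrikov et al., 2022), and the fixed point of REG's practical two-network update. Realizing all of them together is still insufficient. In contrast, adding $r+\gamma PV_\alpha$ to $V_\alpha$ exposes the weights $(A_{V_\alpha})_+/\alpha$ and returns us to the setting of Zhan et al. (2022).

**Model Selection.** The two candidate partitions are nested. They define two nested linear classes, at least one of which is closed under the Bellman optimality operator. Lee et al. (2022) show how to select among nested classes when all policies are covered. Under single-policy coverage, even two such classes can require exponentially many trajectories.

## 6. Conclusion

We showed that any realizability assumption supporting sample-efficient offline RL under single-policy coverage must be able to represent density ratios, in the sense of an explicit reduction. REG's value function does not avoid this requirement, even with an exact latent model. Future work could ask whether a similar necessity theorem holds under all-policy coverage, or when a few online episodes are allowed.

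## Impact Statement

This work is theoretical. It shows that a value function can agree with all available logs and still fail to justify its policy, which matters when policies are selected without online testing.

# A. Proofs

## A.1. Proof of Lemma 4.3

*Proof.* Build a random clone of each instance as follows. For a public state $y$ with $k$ preimages, split $\{1,\dots,M\}$ into $k$ blocks of size at least $\lfloor M/k\rfloor$, one for each preimage. Apply a uniformly random permutation, independently for each $y$. A state displays its public part and a uniform tag from its permuted block.

Condition on the $n$ underlying samples. If $y$ has one preimage, its tags are independent and uniform. Otherwise $y$ appears at most $n$ times, and its tags before permutation are distinct with probability at least $1-n^2/\lfloor M/k\rfloor$. Given distinctness, the permuted tags form a uniform tuple of distinct elements. This is within $n^2/M$ of an independent uniform tuple.

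There are finitely many public states. Hence, averaged over the clone, the data are within $o(1)$ of the public data with independent uniform tags as $M\to\infty$. The two averaged data laws are within $n\tau+o(1)<1/3$ of each other for large $M$.

Let $p_1$ be the probability that the output policy takes action $1$ at the root, averaged over its uniform tag. Being $\epsilon$-optimal requires $p_1>1/2$ in clones of $I_1$ and $p_1<1/2$ in clones of $I_2$. Success with probability $2/3$ on every clone would make the probability of $\{p_1>1/2\}$ differ by at least $1/3$ between the two laws, a contradiction. □

## A.2. Proof of Theorem 4.4

Let $I_1$ be the ledger extension, and let $\rho$ be the probability in the theorem.

**Lemma A.1.** *Given root action $1$, the ledger entries are independent with law $\nu$, under both the prescribed policy and the behavior. The instance $I_1$ is $(2C/\beta)$-covered, and every other root action has regret at least $g$.*

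*Proof.* Under the prescribed policy, the record phase has $s\sim\nu^\pi$ and $a=1$. Whatever the past, the entry has law

$$\tfrac1C\nu^\pi+\tfrac{C-1}C\nu_1=\nu .$$

Under the behavior, $s\sim\nu$ throughout the delay and record phases. Since $(\nu_0+\nu_1)/2=\nu$, the entry again has law $\nu$.

The prescribed policy has return $1$ and is optimal. In its density ratio, the ledger contributes a factor $1$ and the root action a factor $2$. The current state and action contribute at most $C$ in the run phase, $C/\beta$ on the line, $2C$ in the record phase, and $2$ at the final state. The best return through the safe state is $(1-\gamma)+\gamma(1-g/\gamma)=1-g$. □

**The decoy.** Map each line state $(z,j,s)$ to the public state $(z,j,u_z(s))$, and leave all other states unchanged. Define $I_2$ on these public states, with the rewards and behavior of $I_1$. Its transitions are the public images of those of $I_1$, with two changes.

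- At the last line position, with public tuple $u$, action $1$ draws the state for the record phase from $\nu(\cdot\mid u_z=u)$. The draw is arbitrary if this condition has probability zero.
- After episode $N$, the process enters the dead state if the ledger is *flagged*. This means that some prefix is revealing or that $\sum_{i=1}^N\omega(y_i)\le N(1-\kappa)$.

The remaining line transitions are well defined, because action $1$ keeps $u_z(s)$ and action $0$ redraws $s$.

**Lemma A.2.** *In $I_2$, every policy that takes action $1$ at the root has return at most $1-2g$. Hence that action has regret at least $g$, and $I_2$ is $4$-covered.*

*Proof.* Let $z_i$ be the ledger at the start of episode $i$. Generate an episode of prescribed actions from $z_i$ with fresh randomness, and let $y_i^\circ$ be its entry. Couple the actual episode to it until the policy first takes a non-prescribed action. If $D$ counts the episodes containing such an action, then

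$$\sum_i\omega(y_i)\le\sum_i\omega(y_i^\circ)+CD. \tag{4}$$

In the prescribed episode, the state reaching the record phase has density $\bar\omega=\mathbb E_\nu[\omega\mid u_{z_i}]$ with respect to $\nu$. By (3), $y_i^\circ$ has density $1+(\bar\omega-\omega)/C$. Therefore

$$\mathbb E[\omega(y_i^\circ)\mid\text{past}]=1+\frac{\mathbb E_\nu[\omega(\bar\omega-\omega)]}C=1-\frac{\Delta(z_i)}C .$$

These variables lie in $[0,C]$. By the Azuma–Hoeffding inequality, with probability at least $1-e^{-2N\kappa^2/C^2}\ge1/2$,

$$\sum_i\omega(y_i^\circ)\le N-\sum_i\frac{\Delta(z_i)}C+N\kappa. \tag{5}$$

Suppose (5) holds. If the ledger is flagged, the normalized return falls short of $1$ by at least $\gamma^T\ge1/2\ge4g$.

If it is not flagged, then $\Delta(z_i)>\delta^2=3C\kappa$ for all $i$, and $\sum_i\omega(y_i)>N(1-\kappa)$. Equations (4) and (5) then give $D\ge N\kappa/C$. Each non-prescribed action loses at least $(1-\gamma)\gamma^T\ge1/(4T)$. As $T\le N(h+\ell+2)$, the total loss is at least $N\kappa/(4TC)\ge4g$.

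The expected loss is thus at least $2g$. The safe route has return $1-g$, so it is optimal, and its density ratio is at most $4$. □

**Lemma A.3.** *The public laws of one behavior trajectory in $I_1$ and $I_2$ satisfy $\tau\le N\beta^\ell+1/(16n)+\rho$. For one transition and $\ell=1$, the first term can be omitted.*

*Proof.* By Lemma A.1 and Hoeffding's inequality, a behavior ledger of $I_1$ is flagged with probability at most $\rho+1/(16n)$. It remains to compare $I_1$ with the version of $I_2$ that ignores flags.

Line actions are independent coins, which we couple across the two instances. With probability at least $1-N\beta^\ell$, every passage through the line contains an action $0$. Condition on such a choice of actions.

In each passage, the values of $s$ before the last redraw appear only through $u_z(s)$ and have no later effect. The last redraw has law $\nu$. In $I_1$ it is shown through $u_z(s)$ at any remaining line positions, and in full at the record phase. This has the same law as drawing $u$ first and then $s\sim\nu(\cdot\mid u_z=u)$, as $I_2$ does. The conditional public laws therefore agree.

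For transitions with $\ell=1$, the state $s$ on the line has law $\nu$ given $z$ and is independent of the action. So $I_2$ reproduces the joint law of $u$, the action, and the next state. All other transitions agree by construction. By induction, the public transition laws agree at every time, and a sample from $d_\mu$ is a mixture over times. □

**Proof of Theorem 4.4.** Both $\Phi(I_1)$ and $\Phi(I_2)$ are functions of the public state. For $I_1$, the label at line position $j$ is the $j$-th coordinate of $u_z(s)$. For $I_2$, every state is public. By Definition 4.1, these two labelings realize $\Phi$ on all the clones in Lemma 4.3.

Lemmas A.1 and A.2 give the root conditions of that lemma and the required coverage, which cloning preserves. Line states are never revisited, and their rewards and behavior do not depend on $s$. Sufficiency therefore forces $n\tau\ge1/3$. By Lemma A.3,

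$$n\rho\ge\tfrac13-\tfrac1{16}-\tfrac1{16}>\tfrac15 .\qquad\square$$

## A.3. Proof of Corollary 4.5

*Proof.* Take $\ell=4p$ and $\beta=n^{-1/(2p)}$, and let $H=2T$ be the horizon of the extension. Choose $n$ so that

$$n\ge16N\qquad\text{and}\qquad n\ge(6HC/g)^{2p}.$$

By (2), both right-hand sides are at most $\mathrm{poly}(h,C,1/\delta)\cdot\ln^{2p}(16n)$, so a polynomial $n$ works. Then $\beta\le1/2$ and $\beta^\ell=n^{-2}\le1/(16nN)$.

At $(\gamma,2C/\beta,g/3)$, the given representation needs at most $(6HC/g)^p\sqrt n\le n$ trajectories and has $m\le n$ labels. Theorem 4.4 applies.

Let $\mathcal W$ be any finite set of ratios from the family with pairwise distances greater than $4\delta$. By averaging over $y\sim\nu^{\otimes N}$, a single sequence $y$ has a revealing prefix for at least $|\mathcal W|/(5n)$ of the corresponding problems.

For each of these problems, round $\mathbb E_\nu[\omega\mid u_z]$ down to a multiple of $\delta$. The result is within $2\delta$ of $\omega$, so different members of $\mathcal W$ give different functions. Each such function is specified by a member of $\mathcal F$, one of $N$ prefixes, and a table with $m^\ell$ entries. Hence

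$$|\mathcal W|\le5nN\,|\mathcal F|\,(1+C/\delta)^{m^\ell}.$$

A maximal such set approximates every ratio in the family within $4\delta$. Since $m^\ell\le n^{4p}$, taking logarithms proves the claim. □

## A.4. Proof of Proposition 4.6

*Proof.* We follow the argument of Zhan et al. (2022). Assume $\epsilon\le1$ and put $\alpha=\epsilon/C$. For $V\in[0,H]^{\mathcal S}$ and $w\in[0,C]^{\mathcal S\times\mathcal A}$, define

$$\mathcal L(V,w)=\mathbb E\big[wr+(w-1)(\gamma V(s')-V(s))\big]=(1-\gamma)\mathbb E_{d_0}[V]+\mathbb E_{d_\mu}[wA_V].$$

The equality is the Bellman flow identity for $d_\mu$. Let $\mathcal L_\alpha=\mathcal L-\frac\alpha2\|w\|^2$, with norms in $L^2(d_\mu)$.

This function has a saddle point, and its component $w^\dagger$ is unique on the support of the data. Let $V^\dagger$ be the partner of least norm, and set both to zero off the support.

In a clone, average a function over each set $\chi^{-1}(s)$. This preserves $\mathcal L$ against any partner lifted from the original instance and does not increase the norm. Hence saddle points lift to saddle points, and the least-norm choice commutes with cloning. Rounding $(V^\dagger(s),w^\dagger(s,\cdot))$ down to a grid therefore defines a representation.

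Let $e=\alpha\epsilon^2/(16H^2)$. With a polynomially fine grid and polynomially many samples, Hoeffding's inequality bounds the combined rounding and sampling error in $\mathcal L_\alpha$ by $e$ for all candidate pairs, with probability at least $2/3$.

Choose the candidate $\hat w$ that maximizes the minimum empirical $\mathcal L_\alpha$ over candidate $V$. Then $\mathcal L_\alpha(V^\dagger,\hat w)\ge\mathcal L_\alpha(V^\dagger,w^\dagger)-2e$. Strong concavity gives

$$\|\hat w-w^\dagger\|\le2\sqrt{e/\alpha}=\epsilon/(2H).$$

Output $\hat\pi\propto\hat w\mu$, chosen arbitrarily where the normalizer vanishes. Its advantage has mean zero under these weights, so $J_{\hat\pi}=\mathcal L(V^{\hat\pi},\hat w)$. Let $\pi^*$ be a covered optimal policy. Using $|A_{V^{\hat\pi}}|\le H$ and the saddle inequalities,

$$J_{\hat\pi}\ge\mathcal L_\alpha(V^\dagger,w^\dagger)-\frac\epsilon2\ge\mathcal L_\alpha\Big(V^\dagger,\frac{d_{\pi^*}}{d_\mu}\Big)-\frac\epsilon2\ge J_{\pi^*}-\frac{\alpha C}2-\frac\epsilon2=J_{\pi^*}-\epsilon .\qquad\square$$

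## A.5. Proof of Theorem 5.1

We begin with a way to compute $V_\alpha$.

**Lemma A.4.** *Let the behavior be uniform, and let $\pi^*$ be a deterministic optimal policy with ratio $w=d_{\pi^*}/d_\mu$. Define*

$$K(s)=\mathbb E_{\pi^*}\Big[\sum_{t\ge0}\gamma^tw(s_t,a_t)\,\Big|\,s_0=s\Big].$$

*Suppose that, whenever $a\ne\pi^*(s)$,*

$$V^*(s)-Q^*(s,a)\ge\alpha\big(K(s)-\gamma\mathbb E[K(s')\mid s,a]\big). \tag{6}$$

*Then $V_\alpha=V^*-\alpha K$, and REG's weights equal $w$.*

*Proof.* For $w\ge0$ we have $x_+^2/(2\alpha)\ge wx-\alpha w^2/2$, with equality exactly when $x_+=\alpha w$. The flow identity for $\pi^*$ then gives

$$D_\alpha(V)\ge J_{\pi^*}-\tfrac\alpha2\mathbb E_{d_\mu}[w^2],$$

with equality exactly when $(A_V)_+=\alpha w$ on the support of $d_\mu$.

For $V=V^*-\alpha K$, the advantage is $\alpha w$ at $a=\pi^*(s)$. By (6), it is nonpositive at other actions, where $w=0$. So $V$ is a minimizer.

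Any minimizer $V'$ satisfies $A_{V'}\le\alpha w$ at all reachable pairs. Iterating this inequality along $\pi^*$ gives $V'\ge V^*-\alpha K$ at all reachable states. □

**The two instances.** Put $g=1/4000$ and $q=2/(\gamma H)$. The instance $I_1$ has the following transitions.

1. At the root, action $0$ leads to an absorbing *safe* state. Action $1$ leads to $\mathrm{gate}_1$ with probability $6/7$ and to $\mathrm{wait}$ otherwise.
2. Action $1$ leads from $\mathrm{gate}_1$ to $\mathrm{gate}_2$, and from there to a state $F$. Action $0$ at either gate leads to an absorbing *dead* state.
3. The state $\mathrm{wait}$ leads to $\mathrm{entry}$, where action $a$ leads to the line state $(1,a)$.
4. At a line state $(j,b)$ with $1\le j\le L$, action $1$ keeps the bit $b$, action $0$ replaces it by a fair coin, and the position advances. After position $L$, the process moves to $G_1$ if the resulting bit is $1$, and to a counter otherwise.
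5. The counter runs for $L$ steps, storing the number of steps taken and the number of ones played. It then moves to $G_0$. The states $F,G_0,G_1$ loop.
6. At each line or counter state, and at $F,G_0,G_1$, the move just described is replaced with probability $q$ by an exit to an absorbing state $X_b$. Here $b$ is the current bit on the line, $1$ at $G_1$, and $0$ elsewhere.

The root pays $1$, the dead state pays $0$, and the safe state pays $(1-g/\gamma)a$. Every other state pays $a$.

The instance $I_2$ differs in two places. At line position $L$, both actions redraw the bit. The counter ends in the dead state, instead of $G_0$, if more than $3L/4$ ones were played.

In both instances, the public state is obtained by erasing the bit from line states.

**Root actions.** In $I_1$, always playing $1$ has return $1$, while the safe route has return at most $1-g$.

In $I_2$, suppose that the root action is $1$. With probability $(1-q)^{2L}/14$, whatever the policy, the process traverses both the line and the counter without an exit. It finishes at time $2L+3$, having either played at least $L/4$ zeros or entered the dead state. Since $\gamma(1-q)=1-3/H$, the return falls short of $1$ by at least

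$$\frac{(1-q)^{2L}\gamma^{2L+3}}{14}\cdot\frac L{4H}\ \ge\ \frac1{14}\Big(1-\frac{6L+3}H\Big)\frac L{4H}\ \ge\ \frac{0.685\times0.01125}{14}\ >\ 2g .$$

So the safe route is optimal in $I_2$, and root action $1$ has regret at least $g$.

**Latent models.** In $I_1$, make singleton blocks of the root, the two gates, the safe state, and the dead state. All other states pay $a$ and lead only to one another, so they form a sixth block.

In $I_2$, merge $(j,0)$ with $(j,1)$ for each $j$, and merge $X_0$ with $X_1$. This is a bisimulation because the bit is redrawn at position $L$. It has $O(H^2)$ blocks and refines the first partition. Both partitions depend only on the public state.

**The REG solution in $I_1$.** Take $\pi^*\equiv1$. Its weights $w(s,1)$ are as follows.

| States | $w(s,1)$ |
|---|---|
| root | 2 |
| $\mathrm{gate}_1$, $\mathrm{wait}$, $\mathrm{entry}$ | 4 |
| $\mathrm{gate}_2$, $(j,1)$, $G_1$, $X_1$ | 8 |
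| $X_0$ | 12 |
| $F$ | 16 |
| all others | 0 |

To verify the entries for $X_0$ and $X_1$, note that the line and $F$ are both first entered at time $3$. All exits therefore have the same law in time, and it suffices to compare total probabilities.

Under $\pi^*$, the process ends in $X_1$ with probability $1/7$ and in $X_0$ with probability $6/7$. Under the behavior, the bit is always fair, so these probabilities are $1/28$ and $1/28+3/28=1/7$. The state ratios are $4$ and $6$, and the action contributes a factor $2$. In particular, $I_1$ is $16$-covered.

We have $K(X_1)=8H$ and $K(X_0)=12H$. We claim that $K=8H$ on every line and counter state and on $G_0,G_1$. The Bellman equation for $K$ has a unique solution, so it suffices to check the states exiting to $X_1$ and to $X_0$, respectively:

$$8+\gamma q\cdot8H+\gamma(1-q)\cdot8H=8H,$$

$$0+\gamma q\cdot12H+\gamma(1-q)\cdot8H=8\gamma H+8=8H .$$

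Thus $K$ does not depend on the bit.

We next check (6), using $0\le K\le16H$. The action gap is $gH$ at the root and $H$ at the gates, which suffices because $16\alpha\le g$. At the safe and dead states, $K=0$ and the right side vanishes. Everywhere else the gap is $1$, and both actions have the same expected next value of $K$. The right side is then $\alpha w(s,1)\le16\alpha$.

**The REG solution in $I_2$.** Choose a deterministic optimal policy that is constant on blocks. Its nonzero weights are $2$ at the root and $4$ at the safe state. Hence $I_2$ is $4$-covered, $K\le4H$, and $K$ vanishes outside these two states.

Condition (6) holds at the root because $gH\ge4\alpha H$, and at the safe state because $1-g/\gamma\ge4\alpha$. Elsewhere its right side is zero.

By Lemma A.4, $V_\alpha$ is a function of the public state in both instances. The same computation applies to every clone, since $V^*$, $Q^*$, $w$, and $K$ all lift. Let candidate $i$ consist of these value functions, the chosen policy, and the latent model of $I_i$.

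**Indistinguishability.** Couple the behavior actions and exit coins in the two instances. A public trajectory displays the bit only when it leaves the line, and exits from the line have the same law in both instances.

If the trajectory passes position $L$ and has played at least one $0$ on the line, then in both instances the displayed bit is a fair coin independent of the public past. The exceptional event, $L$ consecutive ones, has probability at most $2^{-L}$.

The only other difference requires more than $3L/4$ ones in the counter. By Hoeffding's inequality this has probability at most $e^{-L/8}$. Hence

$$\tau\le2^{-L}+e^{-L/8}\le2e^{-L/8},$$

and $n\tau<1/3$. Since $10^{-4}<g/2$, Lemma 4.3 gives a family of clones on which no learner succeeds. The two candidates are fixed across this family, which proves the theorem. □
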